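# On the Ordering of Conjugate Gradient Processes with Noncomparable Initial Guesses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Strakoš characterized the pairs of spectra for which exact arithmetic CG processes are ordered by the energy norm of the error, assuming that the two initial errors have identical components in that norm. We remove this assumption. For two spectra paired in increasing order, and any prescribed ratios between the components of the initial residuals, we give a necessary and sufficient condition for the relative energy errors to be ordered at every step and for all residuals with those ratios. The first step still decides. In particular, the eigenvalue ratio condition of Greenbaum and Strakoš orders processes with equal residual components. For equal error components and condition numbers at least 3, only proportional spectra are ordered. For arbitrary pairings we find the best constant in a slightly weaker inequality. We also characterize the functions $f$ on an interval for which exact CG, from the same residual, is never slower on $f(B)$ than on $B$.

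## 1. INTRODUCTION

Consider the linear system $Ax=b$ with a symmetric positive definite matrix $A$ of order $N$. Starting from $x^0$ and $d^0=r^0=b-Ax^0$, the conjugate gradient method (CG) of Hestenes and Stiefel [9] computes

$$
\begin{aligned}
x^{k+1}&=x^k+\tau_kd^k, & r^{k+1}&=r^k-\tau_kAd^k, & d^{k+1}&=r^{k+1}+\varphi_kd^k,\\
\tau_k&=\frac{(r^k,r^k)}{(d^k,Ad^k)}, & \varphi_k&=\frac{(r^{k+1},r^{k+1})}{(r^k,r^k)}, & k&=0,1,\ldots .
\end{aligned}\tag{1.1}
$$

We assume exact arithmetic throughout.

The convergence of (1.1) depends on the whole spectrum and on the initial residual [12]. A smaller condition number need not give a faster process [1]. It is therefore natural to ask when CG for $Ax=b$ is at least as fast, at every step, as CG for a second system $By=c$.

Let $\lambda_1<\cdots<\lambda_m$ and $\mu_1<\cdots<\mu_m$ be the eigenvalues of $A$ and $B$ represented in the two initial residuals, and let $\eta_j$ and $\xi_j$ be the corresponding residual components. Building on a lemma of Greenbaum [6], Strakoš [13, Theorem 3.1] proved that

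$$
\frac{\lambda_i}{\lambda_j}\leqslant\frac{\mu_i}{\mu_j}\qquad\forall i>j \tag{1.2}
$$

holds if and only if $\|x-x^k\|_A\leqslant\|y-y^k\|_B$ for all $k$ and all *comparable* initial guesses, that is, guesses with $\eta_j/\sqrt{\lambda_j}=\xi_j/\sqrt{\mu_j}$. He also showed that it is enough to test $k=1$.

Comparability ties the initial residual to the spectrum. It excludes the most common comparison, in which the matrix is changed and the right-hand side is kept. If $\xi_j=\eta_j$, a direct application of the theorem orders the relative errors only up to the factor $(\kappa_B/\kappa_A)^{1/2}$, where $\kappa_A=\lambda_m/\lambda_1$ and $\kappa_B=\mu_m/\mu_1$. This factor can be arbitrarily large.

Later work gave exact determinantal formulas for the residual norms of a single minimal residual process [4, 11], and sharp comparisons of CG with the best Krylov approximation for a single matrix [3]. We know of no ordering theorem for two spectra that dispenses with comparability.

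The purpose of this paper is to prove one. For any positive numbers $h_j$, Theorem 3.1 determines exactly when the relative energy errors are ordered for all initial residuals with $\xi_j=h_j\eta_j$. The choice $h_j=(\mu_j/\lambda_j)^{1/2}$ gives Strakoš's theorem. The choice $h_j=1$ shows that the factor $(\kappa_B/\kappa_A)^{1/2}$ can be replaced by 1.

The proof in [13] compares two polynomials at each eigenvalue separately. Such a comparison cannot follow the change in the initial error, which is an average over all eigenvalues. We instead write the error as a quotient of sums over sets of eigenvalues, and compare these sums using Lyons's theorem on determinantal probability measures [10].

## 2. THE RELATIVE ERROR: DESCRIPTION OF THE COMPARISON

Expand the initial residuals of the two systems as

$$
b-Ax^0=\sum_{j=1}^m\eta_jz^j,\qquad c-By^0=\sum_{j=1}^m\xi_jw^j,\qquad \eta_j,\xi_j>0,
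$$

where $z^j$ and $w^j$ are orthonormal eigenvectors with eigenvalues $\lambda_j$ and $\mu_j$. In this section the $\mu_j$ are distinct, the $\lambda_j$ may repeat, and neither sequence need be increasing. A prime marks a quantity belonging to $B$.

Put $\zeta_j=\eta_j/\sqrt{\lambda_j}$ and $\zeta'_j=\xi_j/\sqrt{\mu_j}$. By the minimizing property of CG,

$$
E_k\equiv\|x-x^k\|_A^2=\min_{\deg p\leqslant k,\ p(0)=1}\ \sum_{j=1}^m\zeta_j^2p(\lambda_j)^2. \tag{2.1}
$$

We compare the relative errors

$$
\varepsilon_k=\frac{\|x-x^k\|_A}{\|x-x^0\|_A},\qquad \varepsilon'_k=\frac{\|y-y^k\|_B}{\|y-y^0\|_B}.
$$

Define

$$
h_j=\frac{\xi_j}{\eta_j},\qquad a_j=\frac{\zeta'_j}{\zeta_j}=h_j\sqrt{\frac{\lambda_j}{\mu_j}},\qquad d_{ij}=\frac{|1-\lambda_j/\lambda_i|}{|1-\mu_j/\mu_i|}\quad(i\neq j),
$$

and

$$
\sigma(s,t)=\frac{|s-t|}{\sqrt{st}}=2\sinh\left(\tfrac12\left|\log\frac st\right|\right).
$$

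Substitution gives

$$
\frac{a_id_{ij}}{a_j}=\frac{h_i}{h_j}\,\frac{\sigma(\lambda_i,\lambda_j)}{\sigma(\mu_i,\mu_j)},\qquad
\sqrt{d_{ij}d_{ji}}=\frac{\sigma(\lambda_i,\lambda_j)}{\sigma(\mu_i,\mu_j)}. \tag{2.2}
$$

Let $L\subset R^m$ be a subspace of dimension $n\geqslant1$, and let the columns of $X$ be a basis of $L$. For an $n$-element set $S\subset\{1,\ldots,m\}$ put

$$
P_L(S)=\frac{(\det X_S)^2}{\det X^TX},
$$

where $X_S$ consists of the rows indexed by $S$. This number does not depend on the basis, and by the Cauchy–Binet formula $P_L$ is a probability distribution.

The next lemma is a case of Lyons's stochastic domination theorem [10, Section 6]. We include a short proof for completeness.

**LEMMA 2.1.** *Let $L_0\subset L_1$ have dimensions $n$ and $n+1$. There are numbers $\pi(T,S)\geqslant0$, with $|T|=n$ and $|S|=n+1$, which vanish unless $T\subset S$ and satisfy*

$$
\sum_S\pi(T,S)=P_{L_0}(T),\qquad\sum_T\pi(T,S)=P_{L_1}(S).
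$$

*Proof.* For a family $\mathcal F$ of $n$-element sets, let $\mathcal F^+$ be the family of $(n+1)$-element sets containing a member of $\mathcal F$. By the supply–demand theorem [5], $\pi$ exists provided that $P_{L_0}(\mathcal F)\leqslant P_{L_1}(\mathcal F^+)$ for every $\mathcal F$.

Let $\omega$ be the exterior product of an orthonormal basis of $L_0$, and let $e\in L_1$ be a unit vector orthogonal to $L_0$. Let $W$ denote exterior multiplication by $e$. In the standard orthonormal basis of the exterior algebra, the squared coordinates of $\omega$ are the numbers $P_{L_0}(T)$, and those of $W\omega$ are the numbers $P_{L_1}(S)$.

The identity $W^TW+WW^T=I$ gives $\|W\|\leqslant1$. Since $e\perp L_0$, we have $W^T\omega=0$, and hence $W^TW\omega=\omega$.

Obtain $\omega_{\mathcal F}$ from $\omega$ by setting the coordinates outside $\mathcal F$ to zero. Then $W\omega_{\mathcal F}$ is supported on $\mathcal F^+$, so

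$$
P_{L_0}(\mathcal F)=(\omega_{\mathcal F},\omega)=(W\omega_{\mathcal F},W\omega)\leqslant P_{L_0}(\mathcal F)^{1/2}P_{L_1}(\mathcal F^+)^{1/2}.
$$

This is the required inequality. ∎

**LEMMA 2.2.** *For every nonzero $q\in L$,*

$$
\sum_SP_L(S)\max_{i\in S}a_i^2\geqslant\frac{\sum_ja_j^2q_j^2}{\sum_jq_j^2}.
$$

*Proof.* If $L=\operatorname{span}\{q\}$, the two sides are equal. Enlarge this subspace to $L$ one dimension at a time. The maximum over $S$ is at least the maximum over any $T\subset S$, so by Lemma 2.1 the left side does not decrease. ∎

Fix $k\geqslant1$ and suppose that the $\lambda_j$ take at least $k+1$ distinct values. From now on $|T|=k$ and $|S|=k+1$. With $\Lambda=\operatorname{diag}(\lambda_j)$, put

$$
X=[\zeta,\Lambda\zeta,\ldots,\Lambda^k\zeta],\qquad Y=[\Lambda\zeta,\ldots,\Lambda^k\zeta].
$$

Let $P$ and $Q$ be the distributions belonging to the ranges of $X$ and $Y$. By (2.1), $E_k$ is the squared distance from $\zeta$ to the range of $Y$. Thus

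$$
E_k=\frac{\det X^TX}{\det Y^TY}. \tag{2.3}
$$

Expanding (2.3) in minors gives a classical formula, whose analogues for GMRES are studied in [4, 11]. We need only the quotient of two neighboring terms. For $S=T\cup\{j\}$, the Vandermonde formula gives

$$
(\det X_S)^2=(\det Y_T)^2\,\zeta_j^2\prod_{l\in T}\left(1-\frac{\lambda_j}{\lambda_l}\right)^2.
$$

Combining this with the same identity for $B$ and with (2.3), we obtain

$$
E_kP(S)Q'(T)=\psi(T,j)^2\,E'_kP'(S)Q(T),\qquad \psi(T,j)=\frac1{a_j}\prod_{l\in T}d_{lj}. \tag{2.4}
$$

**LEMMA 2.3.** *Let $\gamma$ be a nonnegative set function.*

(a) *If $\gamma(S)\psi(S\setminus\{j\},j)^2\leqslant1$ for all $S$ and all $j\in S$, then*

$$
E_k\sum_SP(S)\gamma(S)\leqslant E'_k.
$$

(b) *If the $\lambda_j$ are distinct and $\gamma(T)\psi(T,j)^2\leqslant1$ for all $T$ and all $j\notin T$, then*

$$
E_k\sum_TQ'(T)\gamma(T)\leqslant E'_k.
$$

*Proof.* Let $\pi$ be given by Lemma 2.1 for $Q$ and $P$, and let $\pi'$ be given by it for $Q'$ and $P'$.

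(a) Since the $\mu_j$ are distinct, $P'$ and $Q'$ are positive. For $T\subset S$, (2.4) yields

$$
E_k\,\gamma(S)\frac{P(S)}{P'(S)}\leqslant E'_k\,\frac{Q(T)}{Q'(T)}.
$$

Multiply by $\pi'(T,S)$ and sum over all pairs. The left side becomes $E_k\sum_SP(S)\gamma(S)$, and the right side becomes $E'_k\sum_TQ(T)=E'_k$.

(b) Now $P$ and $Q$ are also positive, and (2.4) yields

$$
E_k\,\gamma(T)\frac{Q'(T)}{Q(T)}\leqslant E'_k\,\frac{P'(S)}{P(S)}.
$$

Multiply by $\pi(T,S)$ and sum. ∎

**PROPOSITION 2.1.** *Let $0<\theta\leqslant1$, and suppose that*

$$
d_{ij}\leqslant\theta,\qquad a_id_{ij}\leqslant a_j\qquad\forall i\neq j. \tag{2.5}
$$

*Then $\varepsilon_k\leqslant\theta^{k-1}\varepsilon'_k$ for all $k\geqslant1$.*

*Proof.* If the $\lambda_j$ take at most $k$ distinct values, then $\varepsilon_k=0$. Otherwise, let $i,j\in S$. We claim that

$$
a_i\,\psi(S\setminus\{j\},j)\leqslant\theta^{k-1}.
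$$

For $i\neq j$, the left side is the product of $a_id_{ij}/a_j\leqslant1$ and $k-1$ factors $d_{lj}\leqslant\theta$. For $i=j$, it is a product of $k$ such factors. This proves the claim.

We may therefore take $\gamma(S)=\theta^{2-2k}\max_{i\in S}a_i^2$ in Lemma 2.3(a). Since $\zeta$ lies in the range of $X$, Lemma 2.2 gives

$$
\frac{E'_k}{E_k}\geqslant\theta^{2-2k}\sum_SP(S)\max_{i\in S}a_i^2
\geqslant\theta^{2-2k}\,\frac{\sum_ja_j^2\zeta_j^2}{\sum_j\zeta_j^2}
=\theta^{2-2k}\,\frac{E'_0}{E_0}.
$$

Rearranging and taking square roots completes the proof. ∎

## 3. THE RELATIVE ERROR: RESULTS AND DISCUSSION

The results fall into three groups.

(1) For spectra paired in increasing order and prescribed ratios $h_j$, one inequality for each pair of eigenvalues is necessary and sufficient for ordering at all steps.

(2) For equal residual components this condition is (1.2). For equal error components it is much more restrictive.

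(3) For an arbitrary pairing, the first step no longer decides. We obtain a sharp bound at each step, and a complete criterion for functions of a matrix on an interval.

### Point (1)

**DEFINITION 3.1.** Given positive numbers $h_1,\ldots,h_m$, the initial guesses $x^0$ and $y^0$ are *$h$-related* if $\xi_j=h_j\eta_j$ for $j=1,\ldots,m$.

**COMMENT.** Any two processes with $m$ components each are $h$-related for exactly one $h$. The theorem below therefore provides a test for every such pair.

**THEOREM 3.1.** *Let $m\geqslant2$, $0<\lambda_1<\cdots<\lambda_m$, $0<\mu_1<\cdots<\mu_m$, and $h_1,\ldots,h_m>0$. Then the following statements are equivalent.*

(A) *For all $i>j$,*

$$
\max\left\{\frac{h_i}{h_j},\frac{h_j}{h_i}\right\}\frac{\lambda_i-\lambda_j}{\sqrt{\lambda_i\lambda_j}}\leqslant\frac{\mu_i-\mu_j}{\sqrt{\mu_i\mu_j}}. \tag{3.1}
$$

(B) *All $h$-related initial guesses satisfy*

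$$
\frac{\|x-x^k\|_A}{\|x-x^0\|_A}\leqslant\frac{\|y-y^k\|_B}{\|y-y^0\|_B}\qquad\forall k\geqslant1.
$$

(C) *All $h$-related initial guesses satisfy this inequality for $k=1$.*

*When these statements hold, so does (1.2). Moreover, $\theta=\max_{i\neq j}d_{ij}$ is at most 1, and $h$-related initial guesses satisfy*

$$
\varepsilon_k\leqslant\theta^{k-1}\varepsilon'_k\qquad\forall k\geqslant1. \tag{3.2}
$$

*Proof.* (A) ⇒ (B): By (2.2), condition (3.1) says that $a_id_{ij}\leqslant a_j$ for all $i\neq j$. It also implies $\sigma(\lambda_i,\lambda_j)\leqslant\sigma(\mu_i,\mu_j)$. Both sequences are increasing, so (1.2) follows. Hence, for $i>j$,

$$
d_{ij}=\frac{1-\lambda_j/\lambda_i}{1-\mu_j/\mu_i}\leqslant1,\qquad
d_{ji}=\frac{\lambda_i/\lambda_j-1}{\mu_i/\mu_j-1}\leqslant1. \tag{3.3}
$$

Proposition 2.1 now gives (3.2), and therefore (B).

(B) ⇒ (C): Take $k=1$.

(C) ⇒ (A): Minimizing (2.1) for $k=1$ gives

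$$
\varepsilon_1^2=1-\frac{\left(\sum_l\eta_l^2\right)^2}{\left(\sum_l\lambda_l\eta_l^2\right)\left(\sum_l\eta_l^2/\lambda_l\right)}. \tag{3.4}
$$

This expression is continuous for $\eta\neq0$. Thus (C) remains valid when all components except $\eta_i$ and $\eta_j$ vanish. In that case

$$
\frac{\varepsilon_1}{\sqrt{1-\varepsilon_1^2}}=\sigma(\lambda_i,\lambda_j)\frac{\eta_i\eta_j}{\eta_i^2+\eta_j^2},
$$

and the same formula holds for $B$ with $\xi_l=h_l\eta_l$. Consequently

$$
\frac{\sigma(\lambda_i,\lambda_j)}{\eta_i^2+\eta_j^2}\leqslant\frac{h_ih_j\,\sigma(\mu_i,\mu_j)}{h_i^2\eta_i^2+h_j^2\eta_j^2}. \tag{3.5}
$$

Letting $\eta_j/\eta_i$ tend to $0$ and to $\infty$ gives the two inequalities in (3.1). ∎

For $h_j=(\mu_j/\lambda_j)^{1/2}$ we have $a_j=1$. Then (3.1) reads $d_{ij}\leqslant1$ for all $i\neq j$, which is (1.2), and the two initial errors have equal norms. This case is Theorem 3.1 of [13]. When the inequalities (1.2) are strict, the vectors $h$ satisfying (3.1) form a set with nonempty interior.

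### Point (2)

We first state the case of equal residual components. Here multiple eigenvalues are allowed.

**COROLLARY 3.1.** *Let $A$ and $B$ be symmetric positive definite of order $N$. Suppose that their eigenvalues, listed in nondecreasing order with multiplicity, satisfy (1.2). If the nonzero initial residuals have the same coordinates in corresponding orthonormal eigenvector bases, then $\varepsilon_k\leqslant\varepsilon'_k$ for all $k$.*

*Proof.* Discard the zero coordinates; the signs of the others do not matter. If $\mu_i=\mu_j$, then (1.2) forces $\lambda_i=\lambda_j$. Merge such indices, adding the squares of their coordinates.

The $\mu_j$ are now distinct, and (3.3) gives $d_{ij}\leqslant1$ for all $i\neq j$. Since $h_j=1$, (2.2) gives $a_id_{ij}/a_j=\sqrt{d_{ij}d_{ji}}\leqslant1$. Apply Proposition 2.1 with $\theta=1$. ∎

Suppose, for example, that $x^0=y^0=0$ and the right-hand side is a standard Gaussian vector. Its coordinates have the same distribution in every orthonormal basis. Under (1.2), the number of steps needed to reach any relative energy error is therefore stochastically no larger for $A$ than for $B$. The matrices need not commute.

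Next consider the normalizations

$$
\frac{\eta_j}{\lambda_j^\beta}=\frac{\xi_j}{\mu_j^\beta},\qquad j=1,\ldots,m. \tag{3.6}
$$

The values $\beta=0$, $\frac12$, and $1$ give equal residual components, comparable guesses, and equal error components, respectively. For $|\beta|>\frac12$ put

$$
\kappa_*=\frac{2|\beta|+1}{2|\beta|-1},
$$

and put $\kappa_*=\infty$ otherwise.

**COROLLARY 3.2.** *Let the spectra be as in Theorem 3.1. Call them ordered if $\varepsilon_k\leqslant\varepsilon'_k$ for all $k$ and all initial guesses satisfying (3.6).*

(a) *If $\kappa_B\leqslant\kappa_*$, the spectra are ordered if and only if (1.2) holds. In particular, this is true for all spectra when $|\beta|\leqslant\frac12$.*

(b) *If $\kappa_A\geqslant\kappa_*$, the spectra are ordered if and only if $\mu_j/\lambda_j$ does not depend on $j$.*

*Proof.* Here $h_j=(\mu_j/\lambda_j)^\beta$. For $i>j$ write $s=\lambda_i/\lambda_j$ and $t=\mu_i/\mu_j$. Condition (3.1) is equivalent to

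$$
s\leqslant t\quad\text{and}\quad\phi(s)\leqslant\phi(t),\qquad\text{where }\phi(t)=(t-1)\,t^{-1/2-|\beta|}.
$$

We have $t\phi'(t)/\phi(t)=t/(t-1)-\frac12-|\beta|$. Thus $\phi$ increases strictly on $(1,\kappa_*)$ and decreases strictly beyond $\kappa_*$. This proves (a).

In case (b), ordering implies $\kappa_*\leqslant\kappa_A\leqslant\kappa_B$ and $\phi(\kappa_A)\leqslant\phi(\kappa_B)$. Hence $\kappa_A=\kappa_B$. By (1.2) the sequence $\mu_j/\lambda_j$ is nondecreasing, and its first and last terms are now equal, so it is constant. Conversely, proportional spectra give equality in (3.1). ∎

For $\beta=1$ we have $\kappa_*=3$. Keeping the right-hand side fixed and keeping the solution fixed thus lead to very different comparisons of two spectra.

### Point (3)

We now drop the assumption that the spectra are paired in increasing order. This accounts for all linear correspondences between the initial residuals, in the following sense.

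Suppose that $A$ and $B$ have simple eigenvalues, and that a nonsingular matrix maps each initial residual for $B$ to an initial residual for $A$. The first error vanishes exactly when the residual is an eigenvector. If the first errors are always ordered, the matrix must therefore map eigenvectors of $B$ to eigenvectors of $A$. The guesses are then $h$-related for some pairing of the spectra.

**THEOREM 3.2.** *Let $\lambda_1,\ldots,\lambda_m$ be distinct positive numbers, and likewise $\mu_1,\ldots,\mu_m$, both in arbitrary order. Let $h_j>0$ and $1\leqslant k<m$, and put*

$$
K_k=\max_{|T|=k,\ i\in T,\ j\notin T}\ \frac{a_i}{a_j}\prod_{l\in T}d_{lj}.
$$

*Then all $h$-related initial guesses satisfy*

$$
\varepsilon_k\leqslant K_k\,\frac{\varepsilon'_k}{\sqrt{1-(\varepsilon'_k)^2}}. \tag{3.7}
$$

*The constant is best possible: there are $h$-related guesses along which $\varepsilon'_k\to0$ and $\varepsilon_k/\varepsilon'_k\to K_k$.*

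*Proof.* In Lemma 2.3(b) we may take $\gamma(T)=K_k^{-2}\max_{i\in T}a_i^2$. Let $q$ be the orthogonal projection of $\zeta'$ onto the range of $Y'$. Then

$$
(q,\zeta')=\|q\|^2=E'_0-E'_k>0,
$$

where positivity follows from (3.4) applied to $B$. Since $\zeta'_j=a_j\zeta_j$, the Cauchy–Schwarz inequality gives $\|q\|^4\leqslant E_0\sum_ja_j^2q_j^2$. By Lemmas 2.3(b) and 2.2,

$$
\frac{E'_k}{E_k}\geqslant K_k^{-2}\,\frac{\sum_ja_j^2q_j^2}{\|q\|^2}\geqslant K_k^{-2}\,\frac{E'_0-E'_k}{E_0}.
$$

This is (3.7).

For sharpness, choose $T$, $i$, $j$ attaining the maximum. Put $\zeta_i=1$, $\zeta_l=t$ for $l\in T\setminus\{i\}$, $\zeta_j=t^2$, and $\zeta_l=t^3$ for all other $l$.

As $t\to0$, the distributions $Q$ and $Q'$ concentrate on $T$, while $P$ and $P'$ concentrate on $T\cup\{j\}$. Thus (2.4) gives $E_k/E'_k\to\psi(T,j)^2$. Also $E_0\to1$ and $E'_0\to a_i^2$. The polynomial with roots $\mu_l$, $l\in T$, shows that $E'_k\to0$. Hence $\varepsilon'_k\to0$ and $\varepsilon_k/\varepsilon'_k\to a_i\psi(T,j)=K_k$. ∎

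Thus $K_k\leqslant1$ is necessary for ordering at step $k$, and it is sufficient up to the factor $(1-(\varepsilon'_k)^2)^{-1/2}$. We have not found an exact criterion for two finite spectra with an arbitrary pairing. For functions on an interval and equal residuals, the criterion is as follows.

**THEOREM 3.3.** *Let $I\subset(0,\infty)$ be an interval of positive length, and let $f:I\to(0,\infty)$ be any function. The following statements are equivalent.*

(A) *For all $s<t$ in $I$,*

$$
\frac st\leqslant\frac{f(s)}{f(t)}\leqslant2-\frac st.
$$

(B) *For every symmetric matrix $B$, of any order, with spectrum in $I$, the CG processes for $A=f(B)$ and $B$ started from the same nonzero residual satisfy $\varepsilon_k\leqslant\varepsilon'_k$ for all $k$.*

*Proof.* (A) ⇒ (B): Let $\mu_j$ be the distinct eigenvalues of $B$ represented in the residual. Then $\lambda_j=f(\mu_j)$ and $h_j=1$.

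Suppose that $z=\mu_j/\mu_i<1$. Statement (A) gives $|1-\lambda_j/\lambda_i|\leqslant1-z$, so $d_{ij}\leqslant1$. It also gives

$$
2-\frac1z\leqslant\frac1{2-z}\leqslant\frac{\lambda_i}{\lambda_j}\leqslant\frac1z,
$$

so $d_{ji}\leqslant1$. By (2.2), condition (2.5) holds with $\theta=1$, and Proposition 2.1 applies.

(B) ⇒ (A): The derivation of (3.5) does not use the order or the distinctness of the $\lambda_j$. With $h_j=1$ it gives $\sigma(f(s),f(t))\leqslant\sigma(s,t)$, that is,

$$
|\log f(s)-\log f(t)|\leqslant|\log s-\log t|.
$$

Hence $f$ is continuous, and the left inequality of (A) holds.

Suppose that $f(s)/f(t)-1>1-s/t$ for some $s<t$. Then $f(s)>f(t)$. Replace $t$ by the smallest point of $[s,t]$ at which $f$ takes the value $f(t)$. The strict inequality is preserved, and now $f>f(t)$ on $[s,t)$.

By continuity there are $d>1$ and $t_0\in(s,t)$ such that

$$
\frac{f(s)}{f(u)}-1\geqslant d\left(1-\frac su\right)\qquad\forall u\in[t_0,t].
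$$

The function $f$ is continuous and nonconstant on $[t_0,t]$, so it takes infinitely many values there. For any $k$, choose $\mu_1,\ldots,\mu_k$ in this interval with distinct images, and put $\mu_{k+1}=s$. All $k+1$ images are then distinct.

Taking $T=\{1,\ldots,k\}$ and $j=k+1$ gives $K_k\geqslant d^k\,a_1/a_{k+1}$. The numbers $a_l=(f(\mu_l)/\mu_l)^{1/2}$ lie between positive constants independent of $k$. Thus $K_k>1$ for large $k$, and the last assertion of Theorem 3.2 contradicts (B). ∎

Statement (A) holds whenever $f$ is nondecreasing and $f(t)/t$ is nonincreasing. Examples are $t+c$ and $t/(1+ct)$ with $c\geqslant0$, and $t^\alpha$ with $0\leqslant\alpha\leqslant1$.

The function $f(t)=1/t$ violates (A) on every interval, although by (3.4) it always gives $\varepsilon_1=\varepsilon'_1$. The increasing order of both spectra is therefore essential for the implication (C) ⇒ (B) in Theorem 3.1.

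## 4. CONCLUDING REMARKS

The ordering theorem of [13] was motivated by experiments dominated by rounding errors. Greenbaum [7] showed that finite precision CG behaves like exact CG for a larger matrix whose eigenvalues lie in small intervals about those of $A$. Greenbaum and Strakoš [8] used such matrices to predict convergence, and Chen [2] has recently given a simpler construction for the Lanczos algorithm. We finish by showing that the ordering for equal residual components persists in an idealized form of this model.

Let the process for $A$ have the data $(\lambda_j,\eta_j)$. By a *$\delta$-model* of it we mean an exact CG process with finitely many eigenvalues $\lambda_{jl}$ and residual components $\eta_{jl}$ such that

$$
|\lambda_{jl}-\lambda_j|\leqslant\delta\lambda_m,\qquad\sum_l\eta_{jl}^2=\eta_j^2.
$$

The intervals about different $\lambda_j$ may overlap. A $\delta$-model for $B$ is defined in the same way, with radius $\delta\mu_m$.

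**THEOREM 4.1.** *Let the spectra be increasing and satisfy (1.2), let $\xi_j=\eta_j$ for all $j$, and let $0\leqslant\delta<1/\kappa_B$. For every $\delta$-model of the process for $A$, there is a $\delta$-model of the process for $B$ whose relative energy error is at least as large at every step.*

*Proof.* Since $\kappa_A\leqslant\kappa_B$, all eigenvalues in these models are positive. Normalize so that $\sum_j\eta_j^2=1$, and divide $(0,1)$ into consecutive intervals of lengths $\eta_j^2$. Let $\lambda(t)$ and $\mu(t)$ equal $\lambda_j$ and $\mu_j$ on the $j$th interval.

Subdivide the $j$th interval into pieces of lengths $\eta_{jl}^2$, and assign the value $\lambda_{jl}$ to each piece. Let $\tilde\lambda$ be the nondecreasing rearrangement of this step function. Rearrangement preserves inequalities and commutes with the addition of constants, and $\lambda$ is already nondecreasing. Therefore $|\tilde\lambda-\lambda|\leqslant\delta\lambda_m$ away from the breakpoints.

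Put $\tilde\mu=\tilde\lambda\mu/\lambda$. By (1.2), $\mu/\lambda$ is nondecreasing. Hence both $\tilde\mu$ and $\tilde\mu/\tilde\lambda$ are nondecreasing, and

$$
|\tilde\mu-\mu|\leqslant\delta\lambda_m\frac{\mu}{\lambda}\leqslant\delta\mu_m.
$$

Partition $(0,1)$ into finitely many intervals on which $\lambda$ and $\tilde\lambda$ are constant, and use the square roots of their lengths as residual components. With the values of $\tilde\lambda$ as eigenvalues, we obtain the same errors as in the given model, by (2.1). With the values of $\tilde\mu$, we obtain a $\delta$-model for $B$. These two processes satisfy the hypotheses of Corollary 3.1. ∎

Theorem 4.1 orders the worst cases of the two models. It does not order two particular floating point computations.

Theorem 3.1 also shows a limit of this kind of comparison. Whatever $h$ is, (3.1) implies (1.2). Two increasing spectra with the same condition number can therefore be ordered for all $h$-related guesses only if they are proportional. The spectra in the parametrized family of [13] share their extreme eigenvalues, so no two distinct members are ordered in this sense, even in exact arithmetic. For such pairs, Theorem 3.2 gives a sharp bound instead.
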